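# An Inverse-Square Gain Limit for Globally Stable Volt/Var and Volt/Watt Control on Linearized Radial Feeders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study incremental local control of active and reactive power on linearized radial feeders, with fixed loads and non-increasing Lipschitz control curves. We prove a global exponential stability theorem that strictly contains the theorem of Yuan, Cavraro, Zamzam, and Cortés. It gives closed-form slope and stepsize conditions in terms of two loop gains and the spread $\sigma$ of the line reactance-to-resistance ratios. With a suitable stepsize, every Volt/Var loop gain up to $4\sqrt\sigma/(\sqrt\sigma-1)^2$ is stable, whatever the feeder size and the Volt/Watt slopes. This limit is optimal in the worst case, up to a factor that tends to 4 as $\sigma\to1$ and is below 5 for $\sigma\le10$. Beyond that factor, there is a feeder on which every stepsize is destabilized by some admissible curves. These curves can be chosen bounded and Lipschitz, or smooth if power limits are removed.

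**Index Terms:** DER control, global stability, Volt/Var and Volt/Watt control, radial networks.

## I. Introduction

Distributed energy resources (DERs) can regulate voltage by adjusting their active and reactive powers from local measurements. Steep control curves give tight regulation, but they also couple the DERs strongly through the grid. When only reactive power is adjusted, slowing the updates compensates for any slope. When both powers are adjusted, they act through two sensitivity matrices that are generally not proportional. This paper quantifies the slopes that remain safe in that case.

*Literature Review:* Incremental Volt/Var control with monotone curves is analyzed in [2] and extended to learned curves in [3], [4]. More recent works allow communication between controllers [5] or derive bus-wise voltage certificates [6]. All of these adjust reactive power only. For joint control, linear droop laws are designed under stability constraints in [7], and sufficient conditions for filtered nonlinear curves appear in [8], [9].

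The closest result is the main theorem of Yuan, Cavraro, Zamzam, and Cortés [1]. It allows arbitrary Volt/Watt slopes and bounds the Volt/Var slopes. The bound is inversely proportional to the mismatch between the two sensitivity matrices and to a condition number, which can grow with the feeder. To our knowledge, no later publication relaxes it.

Our sufficient conditions use the completion of squares behind the classical circle criterion [10]. Building a destabilizing nonlinearity by interpolating a prescribed solution is also a known idea, used for periodic orbits in [11] and for equilibria in [12]. We apply it to a growing oscillation on a specially designed feeder.

*Statement of Contributions:* We keep the linearized model, the fixed loads, and the update rule of [1].

- First, we give slope, stepsize, and rate formulas that involve no condition number. They are exact over all positive definite sensitivity matrices with a given spread. A second test recovers the theorem of [1] and strictly raises its slope limit whenever that limit is finite.
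- Second, we prove a converse on radial feeders for Lipschitz curves, which may depend on the stepsize. Together, the two results place the worst-case Volt/Var gain limit between $(16+o(1))/\ln^2\sigma$ and $(64+o(1))/\ln^2\sigma$ as $\sigma\to1$.
- Third, we express the new condition as a convex constraint on the output weights of neural controllers.

*Notation:* Vectors and matrices are bold, and $\mathbf e_j$ is the $j$-th unit vector. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm, and likewise for the induced norms. Also, $\kappa(\mathbf A)=\|\mathbf A\|\|\mathbf A^{-1}\|$, $\|\mathbf u\|_{\mathbf A}^2=\mathbf u^\top\mathbf A\mathbf u$ for $\mathbf A\succeq0$, and $[s]_\pm=\max\{\pm s,0\}$.

## II. Distribution Grid Modeling

The feeder is a tree rooted at a substation held at 1 p.u. Line $e$ has resistance $r_e>0$ and reactance $x_e>0$. Let $\mathbf p,\mathbf q,\mathbf v$ collect the controlled injections and the voltage magnitudes at the DER buses. The linearized power flow model is

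$$\mathbf v=\mathbf R\mathbf p+\mathbf X\mathbf q+\hat{\mathbf v},\qquad \mathbf R=\sum_e r_e\boldsymbol\chi_e\boldsymbol\chi_e^\top,\quad \mathbf X=\sum_e x_e\boldsymbol\chi_e\boldsymbol\chi_e^\top. \tag{1}$$

Here $\boldsymbol\chi_e$ is the indicator vector of the DER buses downstream of $e$, and $\mathbf R,\mathbf X\succ0$. The constant $\hat{\mathbf v}$ accounts for the loads and equals $\mathbf 1$ at zero load.

The *spread* of the feeder is the largest ratio $x_e/r_e$ divided by the smallest. If the spread is at most $\sigma$, then (1) gives, for some $\alpha_0>0$,

$$\alpha_0\sigma^{-1/2}\mathbf R\preceq\mathbf X\preceq\alpha_0\sigma^{1/2}\mathbf R. \tag{2}$$

We set $\delta:=\sinh(\tfrac14\ln\sigma)$, so that $4\delta^2=\sigma^{1/2}+\sigma^{-1/2}-2$.

## III. Problem Formulation and Proposed Approach

DER $n$ has two *equilibrium functions* of its own voltage: a Volt/Watt curve $\gamma_n$ and a Volt/Var curve $\xi_n$. We suppress their dependence on the local load, which is fixed. For a stepsize $\epsilon\in(0,1]$, the closed loop consists of (1) and

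$$\begin{bmatrix}\mathbf p(t+1)\\ \mathbf q(t+1)\end{bmatrix}=(1-\epsilon)\begin{bmatrix}\mathbf p(t)\\ \mathbf q(t)\end{bmatrix}+\epsilon\begin{bmatrix}\boldsymbol\gamma(\mathbf v(t))\\ \boldsymbol\xi(\mathbf v(t))\end{bmatrix}. \tag{3}$$

Fix slope bounds $\mathbf L_p=\operatorname{diag}(L_{p,n})$ and $\mathbf L_q=\operatorname{diag}(L_{q,n})$, with largest entries $L_p$ and $L_q$. The curves are *admissible* if $\gamma_n$ and $\xi_n$ are non-increasing and Lipschitz with constants $L_{p,n}$ and $L_{q,n}$. This class allows deadbands and saturation. The *loop gains* are

$$K_p:=\lambda_{\max}(\mathbf R\mathbf L_p),\qquad K_q:=\lambda_{\max}(\mathbf X\mathbf L_q).$$

For *common* bounds $\mathbf L_p=L_p\mathbf I$ and $\mathbf L_q=L_q\mathbf I$, they equal $L_p\|\mathbf R\|$ and $L_q\|\mathbf X\|$.

Let $\alpha^*$ minimize $\|\mathbf X-\alpha\mathbf R\|$ over $\alpha\ge0$. It is positive because $\mathbf R,\mathbf X\succ0$. Put

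$$\hat{\mathbf X}:=\mathbf X-\alpha^*\mathbf R,\qquad a:=\alpha^*\|\mathbf R\|,\qquad f:=\kappa(\mathbf R^{1/2})\|\hat{\mathbf X}\|.$$

The theorem of [1] states that (3) has a unique, globally asymptotically stable equilibrium if

$$L_qf<1,\qquad \epsilon<\min\Big\{1,\frac{2}{1+L_p\|\mathbf R\|+L_q(a+f)}\Big\}. \tag{4}$$

We ask for which slope bounds *some* stepsize makes (3) globally asymptotically stable for *all* admissible curves. For sufficiency, we use a norm adapted to both sensitivity matrices. For necessity, we design a feeder that amplifies signals on their way to the substation.

## IV. Stable Incremental Control Strategy

Define the auxiliary quantities

$$K:=K_p+K_q,\qquad D:=\sqrt{K^2+4\delta^2K_pK_q},\qquad \rho:=\Big|1-\epsilon-\frac{\epsilon K}{2}\Big|+\frac{\epsilon D}{2},$$

$$\rho':=\max_{0\le s\le1}\Big\{(1-\epsilon)(1-2s^2)+\epsilon L_p\|\mathbf R\|s^2+\epsilon L_q\frac{(as+f)^2}{a+f}\Big\}.$$

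Our main stability result is proved in Appendix A.

**Theorem IV.1** *(Global exponential stability):* Let $\mathbf R,\mathbf X\succ0$ satisfy (2), let the curves be admissible, and let $\epsilon\in(0,1]$. If $\min\{\rho,\rho'\}<1$, then (3) has a unique equilibrium, and it is globally exponentially stable. Moreover:

(i) $\rho<1$ if and only if

$$\delta^2K_pK_q<1+K_p+K_q\qquad\text{and}\qquad \epsilon<\frac{4}{2+K+D}. \tag{5}$$

In that case the equilibrium voltage $\mathbf v^\star$ satisfies

$$\|\mathbf v(t)-\mathbf v^\star\|_{\mathbf R^{-1}}\le\sqrt\sigma\,\rho^t\,\|\mathbf v(0)-\mathbf v^\star\|_{\mathbf R^{-1}}. \tag{6}$$

(ii) $\rho'<1$ whenever (4) holds. Also, $\rho'<1$ for all sufficiently small $\epsilon$ whenever $L_qf^2<a+f$.

Part (ii) contains the theorem of [1] and raises its slope limit from $1/f$ to $1/f+a/f^2$. Part (i) removes the condition number. Its slope condition holds for every $K_p$ if $\delta^2K_q\le1$, and for every $K_q$ if $\delta^2K_p\le1$. Whenever the slope condition holds, the stepsize $\epsilon=2/(2+K)$ satisfies (5) and gives $\rho=D/(2+K)$.

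No better rate can be deduced from (2) and the loop gains alone.

**Proposition IV.2** *(Exactness over positive definite matrices):* For every $\sigma>1$ and $K_p,K_q\ge0$, there are $2\times2$ matrices $\mathbf R,\mathbf X\succ0$ satisfying (2), and linear curves with these loop gains, for which the voltage iteration has spectral radius $\rho$ at every stepsize.

*Proof.* Let $c=\sqrt{1+\delta^2}$, and take

$$\mathbf R=\begin{bmatrix}1&c\\c&2c^2-1\end{bmatrix},\qquad \mathbf X=\begin{bmatrix}2c^2-1&c\\c&1\end{bmatrix}.$$

Both have determinant $\delta^2>0$. The matrix $\mathbf R^{-1}\mathbf X$ has determinant 1 and trace $2+4\delta^2$, so its eigenvalues are $\sigma^{\pm1/2}$. Use linear curves attaining the bounds $\mathbf L_p=\operatorname{diag}(K_p,0)$ and $\mathbf L_q=\operatorname{diag}(0,K_q)$. The iteration matrix $(1-\epsilon)\mathbf I-\epsilon(\mathbf R\mathbf L_p+\mathbf X\mathbf L_q)$ has eigenvalues $1-\epsilon-\epsilon(K\pm D)/2$. ∎

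These matrices do not come from a tree, since $R_{12}>R_{11}$. Radial feeders might therefore tolerate much larger gains. The next result, proved in Appendix B, limits how much larger. For $\sigma>1$, let

$$K_{\rm s}:=\frac1{\delta^2}=\frac{4\sqrt\sigma}{(\sqrt\sigma-1)^2},\qquad K_{\rm u}:=\Big(\frac{\sigma^{1/4}+1}{\sigma^{1/4}-1}\Big)^2=4\cosh^4\!\big(\tfrac18\ln\sigma\big)\,K_{\rm s}.$$

Call a feeder with given slope bounds *destabilizable* if the following holds at zero load. For every $\epsilon\in(0,1]$, there are admissible curves with values in $[-1,1]$ for which $\mathbf p=\mathbf q=\mathbf 0$ is a Lyapunov unstable equilibrium of (3).

**Theorem IV.3** *(Converse on radial feeders):* Let $\sigma>1$.

(i) If $\bar K_p,\bar K_q>0$ satisfy $1/\bar K_p+1/\bar K_q<1/K_{\rm u}$, then there is a destabilizable path feeder of spread $\sigma$ with $K_p<\bar K_p$ and $K_q<\bar K_q$.

(ii) If $\bar K_q>K_{\rm u}$, then there is a destabilizable radial feeder of spread $\sigma$ with common slope bounds and $L_q\|\mathbf X\|<\bar K_q$.

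(iii) On these feeders, for every $\epsilon\in(0,1]$, there are also admissible $C^\infty$ curves without power limits for which a trajectory diverges.

Thus $1/K_p+1/K_q\ge1/K_{\rm s}$ always guarantees a stabilizing stepsize, and the guarantee fails if $K_{\rm s}$ is replaced by any number above $K_{\rm u}$. For conditions on $L_q$ alone, as in (4), Theorems IV.1(i) and IV.3(ii) give the following.

**Corollary IV.4** *(Worst-case gain limit):* For $\sigma>1$, let $K^\star(\sigma)$ be the supremum of the numbers $k$ with this property: on every radial feeder of spread at most $\sigma$, and for all common bounds with $L_q\|\mathbf X\|\le k$, some stepsize gives global asymptotic stability for all bounded admissible curves. Then

$$K_{\rm s}\le K^\star(\sigma)\le K_{\rm u}.$$

In particular, $K^\star(\sigma)=\Theta\big((\sigma-1)^{-2}\big)$ as $\sigma\to1$.

The instability arises from a loop with three parts. A chain of alternating Volt/Watt and Volt/Var units amplifies slow signals toward the substation. The first DER turns the resulting large, slowly rising voltage into a fast ripple, which passes down the chain. The last DER rectifies the ripple into a new slow signal.

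For curves that are both smooth and bounded, we obtain less. Saturating the curves in (iii) smoothly and far from the origin produces arbitrarily large transient amplification. This rules out any estimate like (6) that is uniform over the curves. We do not prove that global attractivity fails in this smaller class.

## V. Learning of Equilibrium Functions

Consider the single-layer parametrization used in [1],

$$\begin{bmatrix}\gamma_n(v_n)\\ \xi_n(v_n)\end{bmatrix}=\sum_{h}\begin{bmatrix}w_{p,n}^{(h)}\\ w_{q,n}^{(h)}\end{bmatrix}\tanh\big(a_n^{(h)}v_n+b_n^{(h)}\big)+\begin{bmatrix}e_{p,n}\\ e_{q,n}\end{bmatrix}.$$

The biases may depend on the local load, and the outputs may be clipped to the power limits.

**Proposition V.1** *(Conditions on the weights):* Suppose $a_n^{(h)}\ge0$ and $w_{p,n}^{(h)},w_{q,n}^{(h)}\le0$. Set $L_{p,n}=\sum_h|w_{p,n}^{(h)}|a_n^{(h)}$ and $L_{q,n}=\sum_h|w_{q,n}^{(h)}|a_n^{(h)}$. If

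$$\delta^2\mathbf L_q\preceq\mathbf X^{-1}, \tag{7}$$

then (3) with $\epsilon=2/(2+K)$ is globally exponentially stable for every fixed load.

*Proof.* The curves are admissible because $0\le\tanh'\le1$, and clipping preserves admissibility. Condition (7) is equivalent to $\delta^2K_q\le1$, so Theorem IV.1(i) applies. ∎

For fixed $a_n^{(h)}$, (7) is a linear matrix inequality in the sign-constrained output weights. It does not involve the training loss, so it can be combined with the equity penalty of [1].

## VI. Case Study

The comparisons here are analytic. Table I evaluates Corollary IV.4, with $K_{\rm s}$ rounded down and $K_{\rm u}$ rounded up.

*Table I. Bounds on the worst-case limit for $L_q\|\mathbf X\|$.*

| Spread $\sigma$ | 1.5 | 2 | 4 | 9 |
|---|---|---|---|---|
| Safe on every feeder | 96.9 | 32.9 | 8 | 3 |
| Fails on some feeder | 390 | 134 | 34 | 14 |

To compare with (4), take a path with $N=2m$ DER buses and unit resistances. Let the first $m$ lines have reactance 2 and the others reactance 1, so that $\sigma=2$. Let $\mathbf y$ be the indicator of the first $m$ buses, $\mathbf y'=\mathbf 1-2\mathbf y$, and $\Sigma=\sum_{j\le m}j^2$. By (1),

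$$\mathbf y^\top\hat{\mathbf X}\mathbf y=(2-\alpha^*)\Sigma,\qquad \mathbf y'^\top\hat{\mathbf X}\mathbf y'=(2-\alpha^*)(\Sigma-m^2)+(1-\alpha^*)\Sigma.$$

Hence $|2-\alpha^*|\Sigma\le m\|\hat{\mathbf X}\|$ and $|1-\alpha^*|\Sigma\le3m\|\hat{\mathbf X}\|$. Adding these gives $\|\hat{\mathbf X}\|\ge\Sigma/(4m)\ge N^2/48$.

Testing with $\mathbf e_2-\mathbf e_1$ gives $\lambda_{\min}(\mathbf R)\le1/2$. Also, $\|\mathbf X\|\le2\|\mathbf R\|\le2\operatorname{tr}\mathbf R=N(N+1)$. Condition (4) therefore forces

$$L_q\|\mathbf X\|<48(N+1)/N^2,$$

and this bound tends to zero. Theorem IV.1 allows $L_q\|\mathbf X\|=32.9$ for every $N$. At $N=100$, the permitted slopes are more than 67 times larger.

## VII. Conclusions

On linearized radial feeders, the worst-case gain limit for joint control with monotone Lipschitz curves has order $(\sigma-1)^{-2}$ as the spread $\sigma$ tends to one. The stability conditions attaining this order are explicit and do not depend on the feeder size. The feeders in the converse have geometrically growing line impedances, so a particular network may tolerate larger gains. Three questions are left open: the exact value of $K^\star(\sigma)$, a converse for curves that are both smooth and bounded, and the extension to AC power flow.

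## Appendix A: Proof of Theorem IV.1

By (1) and (3), $\mathbf v(t+1)=\Phi(\mathbf v(t))$, where

$$\Phi(\mathbf v)=(1-\epsilon)\mathbf v+\epsilon\big(\mathbf R\boldsymbol\gamma(\mathbf v)+\mathbf X\boldsymbol\xi(\mathbf v)+\hat{\mathbf v}\big).$$

Equilibria correspond bijectively to fixed points $\mathbf v^\star$ of $\Phi$, through $\mathbf p^\star=\boldsymbol\gamma(\mathbf v^\star)$ and $\mathbf q^\star=\boldsymbol\xi(\mathbf v^\star)$. Furthermore,

$$\|\mathbf p(t+1)-\mathbf p^\star\|\le(1-\epsilon)\|\mathbf p(t)-\mathbf p^\star\|+\epsilon L_p\|\mathbf v(t)-\mathbf v^\star\|,$$

and similarly for $\mathbf q$. It therefore suffices to show that $\Phi$ is a contraction in some norm.

Taking difference quotients gives $\Phi(\mathbf v)-\Phi(\mathbf v')=\mathbf S(\mathbf v-\mathbf v')$, where

$$\mathbf S=(1-\epsilon)\mathbf I-\epsilon(\mathbf R\mathbf P+\mathbf X\mathbf Q)$$

with diagonal matrices $0\preceq\mathbf P\preceq\mathbf L_p$ and $0\preceq\mathbf Q\preceq\mathbf L_q$. Apply $-ss'\le(s-s')^2/4$ in each coordinate. For every $\alpha>0$ and all $\mathbf u,\mathbf y$, this yields

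$$\mathbf y^\top\mathbf S\mathbf u\le(1-\epsilon)\mathbf y^\top\mathbf u+\frac\epsilon4\|\mathbf R\mathbf y-\mathbf u\|_{\mathbf L_p}^2+\frac{\epsilon}{4\alpha}\|\mathbf X\mathbf y-\alpha\mathbf u\|_{\mathbf L_q}^2. \tag{8}$$

*Part (i).* Diagonalize the two matrices simultaneously:

$$\mathbf R=\mathbf B\mathbf B^\top,\qquad \mathbf X=\alpha_0\mathbf B\operatorname{diag}(\nu_i)\mathbf B^\top.$$

By (2), $\nu_i\in[\sigma^{-1/2},\sigma^{1/2}]$. Write $\mathbf u=\mathbf B\tilde{\mathbf u}$ and $\mathbf y=\mathbf B^{-\top}\tilde{\mathbf y}$. Since $\mathbf L_p\preceq K_p\mathbf R^{-1}$ and $\mathbf L_q\preceq K_q\mathbf X^{-1}$, (8) with $\alpha=\alpha_0$ gives

$$\begin{aligned}\mathbf y^\top\mathbf S\mathbf u&\le\sum_i\Big[(1-\epsilon)\tilde y_i\tilde u_i+\frac{\epsilon K_p}{4}(\tilde y_i-\tilde u_i)^2+\frac{\epsilon K_q}{4\nu_i}(\nu_i\tilde y_i-\tilde u_i)^2\Big]\\&=\sum_i\Big[\Big(1-\epsilon-\frac{\epsilon K}2\Big)\tilde y_i\tilde u_i+\frac\epsilon4\big(U_i\tilde u_i^2+V_i\tilde y_i^2\big)\Big],\end{aligned}$$

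where $U_i=K_p+K_q/\nu_i$ and $V_i=K_p+\nu_iK_q$. These satisfy

$$U_iV_i=K^2+(\nu_i+\nu_i^{-1}-2)K_pK_q\le D^2.$$

Let $\omega_i=\sqrt{U_i/V_i}$, or $\omega_i=1$ if $K=0$. Put $E_i=\omega_i\tilde u_i^2+\tilde y_i^2/\omega_i$. Then $U_i\tilde u_i^2+V_i\tilde y_i^2\le DE_i$ and $|\tilde y_i\tilde u_i|\le E_i/2$. With $\mathbf W=\mathbf B^{-\top}\operatorname{diag}(\omega_i)\mathbf B^{-1}$, we obtain

$$\mathbf y^\top\mathbf S\mathbf u\le\frac\rho2\sum_iE_i=\frac\rho2\big(\|\mathbf u\|_{\mathbf W}^2+\|\mathbf y\|_{\mathbf W^{-1}}^2\big).$$

The two norms are dual, and $\mathbf W$ does not depend on $\mathbf P$ or $\mathbf Q$. Hence $\Phi$ is $\rho$-Lipschitz in $\|\cdot\|_{\mathbf W}$. Each $\omega_i$ lies between 1 and $1/\nu_i$, so $\sigma^{-1/2}\mathbf R^{-1}\preceq\mathbf W\preceq\sigma^{1/2}\mathbf R^{-1}$. This proves (6).

Finally, $\rho<1$ is equivalent to the two inequalities $D<2+K$ and $\epsilon(2+K+D)<4$. Squaring the first gives (5).

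*Part (ii).* Let $\mathbf u=\mathbf R^{1/2}\tilde{\mathbf u}$ and $\mathbf y=\mathbf R^{-1/2}\tilde{\mathbf y}$ with $\|\tilde{\mathbf u}\|=\|\tilde{\mathbf y}\|=1$. Set $s=\|\tilde{\mathbf y}-\tilde{\mathbf u}\|/2\in[0,1]$. Then $\mathbf y^\top\mathbf u=1-2s^2$ and $\|\mathbf R\mathbf y-\mathbf u\|\le2s\|\mathbf R\|^{1/2}$. For $\alpha=(a+f)/\|\mathbf R\|$,

$$\|\mathbf X\mathbf y-\alpha\mathbf u\|=\Big\|\alpha^*(\mathbf R\mathbf y-\mathbf u)+\hat{\mathbf X}\mathbf y-\frac{f}{\|\mathbf R\|}\mathbf u\Big\|\le\frac{2(as+f)}{\|\mathbf R\|^{1/2}}.$$

By (8), $\mathbf y^\top\mathbf S\mathbf u\le\rho'$. Thus $\Phi$ is $\rho'$-Lipschitz in $\|\cdot\|_{\mathbf R^{-1}}$.

Since $(as+f)^2\le(a+f)(as^2+f)$, the expression defining $\rho'$ is bounded by an affine function of $s^2$. Evaluating at the endpoints gives

$$\rho'\le\max\Big\{1-\epsilon(1-L_qf),\ \epsilon\big(1+L_p\|\mathbf R\|+L_q(a+f)\big)-1\Big\},$$

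which is below 1 under (4).

For the last claim, write the expression defining $\rho'$ as

$$1-2(1-\epsilon)s^2-\epsilon\big(1-J(s)\big),\qquad J(s)=L_p\|\mathbf R\|s^2+L_q\frac{(as+f)^2}{a+f}.$$

If $L_qf^2<a+f$, then $J<1$ on some interval $[0,s_0]$ with $s_0>0$, and there the expression is below 1. On $[s_0,1]$ it is at most $1-2(1-\epsilon)s_0^2+\epsilon J(1)$, which is below 1 for small $\epsilon$. ∎

## Appendix B: Proof of Theorem IV.3

We first show that a large static amplification from the last coordinate to the first can be turned into instability by small nonlinearities at the two ends.

**Lemma B.1** *(From amplification to instability):* Given $\lambda>1$, $\eta\in(0,1)$, and $c_0\ge1$, there is a constant $c_1$ such that the following holds for every $N\ge2$. Assume that:

- $\mathbf M\in\mathbb R^{N\times N}$ has entries in $[0,c_0]$, and every entry of $\mathbf b:=\mathbf M\mathbf e_1$ is at least $1/c_0$;
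- $\|\mathbf b_p\|_\infty,\|\mathbf b_q\|_\infty\le c_0$;
- some vector $\bar{\mathbf u}$ satisfies

$$(\lambda\mathbf I+\mathbf M)\bar{\mathbf u}=\mathbf b_q-\mathbf b_p,\qquad|\bar u_N|\le1,\qquad\bar u_1\ge c_1N^3. \tag{9}$$

Then for every $\epsilon\in(0,1]$ there are $\eta_p,\eta_q\in[0,\eta]$ and an $\eta$-Lipschitz function $\phi$ with $\phi(0)=0$ such that the system

$$\begin{aligned}\mathbf u(t+1)&=(1-\epsilon)\mathbf u(t)+\epsilon\big[-\mathbf M\mathbf u(t)+\phi(u_1(t))\mathbf b+\mathbf F(u_N(t))\big],\\ \mathbf F(y)&:=\eta_q[y]_-\mathbf b_q-\eta_p[y]_+\mathbf b_p,\end{aligned} \tag{10}$$

has a solution $\mathbf u(t)=z^t\boldsymbol\pi(t)$, $t\in\mathbb Z$, with $z>1$ and $\boldsymbol\pi$ periodic and never zero.

*Proof.* Let $\varrho$ be the spectral radius of $\mathbf M$. Because $\mathbf M$ is entrywise nonnegative, $\varrho$ is an eigenvalue and $(\mathbf M^k)_{11}\le\varrho^k$ [13, Ch. 8]. If $\varrho>2/\epsilon-1$, take $\phi=0$ and $\eta_p=\eta_q=0$. The eigenvalue $1-\epsilon-\epsilon\varrho<-1$ then gives the solution.

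Assume from now on that $\varrho\le2/\epsilon-1$. Constants in $O(\cdot)$ depend only on $\lambda,\eta,c_0$. Sequences are measured in the maximum norm over time and coordinates.

*Step 1: The rectifier.* Set

$$z=1+\epsilon(\lambda-1),\quad H=4c_0^2(\lambda+c_0N),\quad T=\max\{2,\lfloor1/(H\epsilon)\rfloor\},\quad\Lambda=2+4/\eta.$$

Let $\tilde y(t)=\Lambda\cos(2\pi t/T)$ and $y=\bar u_N+\tilde y$. Write $\langle\cdot\rangle$ for the mean over one period. Since $\langle|y|\rangle\ge\langle y\cos(2\pi t/T)\rangle\ge\Lambda/2$,

$$\langle[y]_\pm\rangle=\tfrac12\big(\langle|y|\rangle\pm\bar u_N\big)\ge1/\eta.$$

Choose $\eta_p=1/\langle[y]_+\rangle$ and $\eta_q=1/\langle[y]_-\rangle$. Then $\mathbf F(y(t))=\mathbf b_q-\mathbf b_p+\tilde{\mathbf F}(t)$, where $\tilde{\mathbf F}$ has zero mean and $\tilde{\mathbf F}=O(1)$.

*Step 2: The ripple.* Write $\nabla w(t)=(w(t+1)-w(t))/\epsilon$. We construct $T$-periodic sequences $\tilde{\mathbf u}$ and $w$ such that

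$$z\nabla\tilde{\mathbf u}+(\lambda\mathbf I+\mathbf M)\tilde{\mathbf u}=\tilde{\mathbf F}+w\mathbf b,\qquad\tilde u_N=\tilde y, \tag{11}$$

$$\tilde u_1,\ \nabla\tilde u_1,\ w,\ \nabla w=O(N^3). \tag{12}$$

*Case $\epsilon\le1/(2H)$.* Here $1/(2H)\le T\epsilon\le1/H$. On zero-mean $T$-periodic sequences, $\nabla$ is invertible with $\|\nabla^{-1}\|\le T\epsilon$. The matrix $\boldsymbol\Pi=\mathbf I-\mathbf b\mathbf e_N^\top/b_N$ satisfies

$$\mathbf e_N^\top\boldsymbol\Pi=0,\qquad\|\boldsymbol\Pi\|_\infty\le2c_0^2,\qquad\|\boldsymbol\Pi(\lambda\mathbf I+\mathbf M)\|_\infty\le H/2.$$

On zero-mean sequences, consider the equation

$$\tilde{\mathbf u}=\tilde y\,\mathbf b/b_N+z^{-1}\nabla^{-1}\boldsymbol\Pi\boldsymbol\psi,\qquad\boldsymbol\psi:=\tilde{\mathbf F}-(\lambda\mathbf I+\mathbf M)\tilde{\mathbf u}.$$

Its right side is a contraction in $\tilde{\mathbf u}$ with factor at most $1/2$, so there is a solution $\tilde{\mathbf u}=O(1)$. The last coordinate gives $\tilde u_N=\tilde y$. Applying $z\nabla$ gives (11) with $w=(z\nabla\tilde y-\psi_N)/b_N$.

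For $k=1,2$, we have $|\nabla^k\tilde y|\le\Lambda(2\pi/(T\epsilon))^k=O(N^k)$. Since $\mathbf F$ is $O(1)$-Lipschitz, $\nabla\tilde{\mathbf F}=O(N)$. It follows in turn that $\boldsymbol\psi$, $w$, and $\nabla\tilde{\mathbf u}$ are $O(N)$, and that $\nabla\boldsymbol\psi$ and $\nabla w$ are $O(N^2)$. This proves (12).

*Case $\epsilon>1/(2H)$.* Here $T=2$ and $\tilde{\mathbf F}(t)=(-1)^t\mathbf F_0$. Let

$$\mu=2z/\epsilon-\lambda=2/\epsilon+\lambda-2.$$

Then $\mu=O(N)$ and $\mu-\varrho\ge\lambda-1$. Hence $\mathbf G=(\mu\mathbf I-\mathbf M)^{-1}=\sum_{k\ge0}\mathbf M^k/\mu^{k+1}$ is entrywise nonnegative. Equation (11) is solved by

$$w=(-1)^tw_0,\qquad\tilde{\mathbf u}=-(-1)^t\mathbf G(\mathbf F_0+w_0\mathbf b),\qquad w_0=-\frac{\Lambda+(\mathbf G\mathbf F_0)_N}{(\mathbf G\mathbf b)_N}.$$

Entrywise, $|\mathbf F_0|\le O(1)\mathbf b$, so $|\mathbf G\mathbf F_0|\le O(1)\mathbf G\mathbf b$. Together with $(\mathbf G\mathbf b)_N\ge b_N/\mu$, this gives $w_0=O(N)$. Moreover,

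$$(\mathbf G\mathbf b)_1=\sum_{k\ge1}\frac{(\mathbf M^k)_{11}}{\mu^k}\le\frac{\varrho}{\mu-\varrho}=O(N),$$

so $\tilde u_1=O(N^2)$. On these sequences $\nabla$ is multiplication by $-2/\epsilon=O(N)$, and (12) follows.

*Step 3: Interpolation.* Let $\mathbf u(t)=z^t(\bar{\mathbf u}+\tilde{\mathbf u}(t))$. By (9), (11), and the positive homogeneity of $\mathbf F$, this sequence solves (10) provided that

$$\phi(u_1(t))=z^tw(t)\qquad\text{for all }t\in\mathbb Z. \tag{13}$$

By (12),

$$u_1(t+1)-u_1(t)=\epsilon z^t\big[(\lambda-1)\bar u_1+O(N^3)\big],$$

$$z^{t+1}w(t+1)-z^tw(t)=\epsilon z^t\,O(N^3).$$

For large enough $c_1$, the first increment is positive, and the second is at most $\eta$ times the first in absolute value. Thus $u_1(t)$ increases strictly from 0 to $\infty$ as $t$ runs over $\mathbb Z$. Define $\phi$ on $(0,\infty)$ by linear interpolation of (13), and set $\phi=0$ elsewhere. Since $z^tw(t)\to0$ as $t\to-\infty$, the function $\phi$ is $\eta$-Lipschitz on $\mathbb R$. ∎

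We now construct a feeder to which the lemma applies.

*The feeder.* Let $\theta=\sigma^{1/4}$. Under the hypothesis of (i), there are $A,B>0$ with $A+B=1$, $K_{\rm u}/A<\bar K_p$, and $K_{\rm u}/B<\bar K_q$. For $\lambda>1$ and $1<g<\theta$, put

$$\beta=\frac1{g\theta},\qquad\ell=\frac{\lambda g}{g^{-1}-\theta^{-1}},\qquad\Gamma=\ell(1-\beta^2)\frac{\theta(\theta+1)}{(\theta-1)^2}.$$

As $\lambda,g\to1$, we have $\Gamma\to K_{\rm u}$. Fix $\lambda$ and $g$ so that $\Gamma/A<\bar K_p$ and $\Gamma/B<\bar K_q$.

Let $h_0=0$. For $j\ge1$, let $h_j=A$ if $j$ is odd and $h_j=B$ if $j$ is even. Set $\ell_j=\ell(h_j/g+h_{j-1})\le\ell$. Take the path $0,1,\dots,N$, with $N\ge3$ odd and a DER at every bus $j\ge1$. The line entering bus $j$ has

$$(r_j,x_j)=\begin{cases}\ell_j(\theta^{j-1},\theta^{j+1}),&j\text{ odd},\\ \ell_j(\theta^{j+1},\theta^{j-1}),&j\text{ even}.\end{cases}$$

The ratios are $\theta^{\pm2}$, so the spread is $\sigma$.

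*The amplified profile.* Define injections by

$$\bar p_j=-g^N(1-\beta^2)\beta^j\quad(j<N\text{ odd}),\qquad\bar q_j=g^N(1-\beta^2)\beta^j\quad(j\text{ even}),$$

$$\bar p_N=-\theta^{-N},\qquad\bar q_N=\beta\theta^{-N},$$

with all other entries zero. The sums $\sum_{i\ge j}(\bar p_i,\bar q_i)$ telescope to $g^N\beta^j(-1,\beta)$ for odd $j$, and to $g^N\beta^j(-\beta,1)$ for even $j$.

Let $\bar{\mathbf u}=\lambda^{-1}(\mathbf R\bar{\mathbf p}+\mathbf X\bar{\mathbf q})$ and $\bar u_0=0$. By (1),

$$\bar u_j-\bar u_{j-1}=\frac{(-1)^{j+1}}{\lambda}\ell_jg^{N-j}(g^{-1}-\theta^{-1})=(-1)^{j+1}g^{N-j}(h_j+gh_{j-1}).$$

Therefore

$$\bar u_j=(-1)^{j+1}h_jg^{N-j}. \tag{14}$$

For $j<N$, define

$$k_j:=-\frac{\bar p_j+\bar q_j}{\bar u_j}=\frac{(1-\beta^2)\theta^{-j}}{h_j}>0.$$

Let $\mathbf P_0$ be diagonal with entries $k_j$ at odd $j<N$ and zeros elsewhere. Define $\mathbf Q_0$ likewise for even $j$. The equation in (9) then holds with

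$$\mathbf M=\mathbf R\mathbf P_0+\mathbf X\mathbf Q_0,\qquad\mathbf b_p=\theta^{-N}\mathbf R\mathbf e_N,\qquad\mathbf b_q=\beta\theta^{-N}\mathbf X\mathbf e_N.$$

The entries $R_{ij}$ and $X_{ij}$ are at most a constant times $\theta^{\min\{i,j\}}$, and $\mathbf M\mathbf e_1=r_1k_1\mathbf 1$. We can thus fix $c_0\ge1$, independent of $N$, that strictly exceeds $1/(r_1k_1)$ and all entries of $\mathbf M$, $\theta^{-N}\mathbf R$, and $\theta^{-N}\mathbf X$.

*The loop gains.* For odd $j$, the exponents of $\theta$ in $r_1,\dots,r_j$ are distinct integers no larger than $j$. Hence $R_{jj}\le\ell\theta^{j+1}/(\theta-1)$. The same bound holds for $X_{jj}$ when $j$ is even. For odd $i,j<N$, it follows that

$$\sqrt{k_ik_j}\,R_{ij}\le\frac{\ell(1-\beta^2)\theta}{A(\theta-1)}\,\theta^{-|i-j|/2}.$$

Since $\sum_{k\in\mathbb Z}\theta^{-|k|}=(\theta+1)/(\theta-1)$, every row sum of $\mathbf P_0^{1/2}\mathbf R\mathbf P_0^{1/2}$ is at most $\Gamma/A$. Thus $\lambda_{\max}(\mathbf R\mathbf P_0)\le\Gamma/A$. In the same way, $\lambda_{\max}(\mathbf X\mathbf Q_0)\le\Gamma/B$.

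Take the slope bounds

$$\mathbf L_p=\mathbf P_0+2\eta\big(k_1\mathbf e_1\mathbf e_1^\top+\theta^{-N}\mathbf e_N\mathbf e_N^\top\big),\qquad\mathbf L_q=\mathbf Q_0+2\eta\theta^{-N}\mathbf e_N\mathbf e_N^\top.$$

The triangle inequality for $\|\mathbf R^{1/2}\mathbf L_p\mathbf R^{1/2}\|$ and $\|\mathbf X^{1/2}\mathbf L_q\mathbf X^{1/2}\|$ gives

$$K_p\le\Gamma/A+4\eta c_0,\qquad K_q\le\Gamma/B+2\eta c_0.$$

Fix $\eta\in(0,1/2]$ so that these bounds are below $\bar K_p$ and $\bar K_q$. Let $c_1$ be given by Lemma B.1, and fix an odd $N\ge3$ with $Ag^{N-1}>c_1N^3$. By (14), $\bar u_1>c_1N^3$ and $\bar u_N=A<1$, so the lemma applies. None of these choices depends on $\epsilon$.

*Part (i).* Given $\epsilon$, take $\phi$, $\eta_p$, $\eta_q$, and $\mathbf u(t)$ from the lemma. Write the curves as functions of the voltage deviation $s=v_j-1$:

$$\gamma_1(s)=k_1(\phi(s)-s),\qquad\gamma_N(s)=-\eta_p\theta^{-N}[s]_+,\qquad\xi_N(s)=\eta_q\beta\theta^{-N}[s]_-.$$

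For $1<j<N$, let $\gamma_j(s)=-k_js$ if $j$ is odd, and $\xi_j(s)=-k_js$ if $j$ is even. All other curves are zero. These curves are admissible and vanish at $s=0$. At zero load, $\mathbf v-\mathbf 1$ obeys (10).

Define

$$\mathbf p(t)=\epsilon\sum_{k\ge0}(1-\epsilon)^k\boldsymbol\gamma(\mathbf u(t-1-k)),$$

and define $\mathbf q(t)$ in the same way from $\boldsymbol\xi$. The sums converge and are bounded by a constant times $z^t$. Telescoping (10) gives $\mathbf R\mathbf p(t)+\mathbf X\mathbf q(t)=\mathbf u(t)$. So $(\mathbf p,\mathbf q)$ solves (3), never vanishes, and tends to zero as $t\to-\infty$.

Clipping the curves to $[-1,1]$ leaves this solution unchanged up to some time $t_0$. Initial states arbitrarily close to zero therefore reach the fixed nonzero state $(\mathbf p(t_0),\mathbf q(t_0))$. Hence the equilibrium is unstable.

*Part (ii).* Choose $\bar K_p$ large enough for (i) to apply, and take the path above. Choose $L>0$ with $K_q+L(\|\mathbf X\|+1)<\bar K_q$. Put $m_j=1+\lfloor L_{q,j}/L\rfloor$, so that

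$$L_{q,j}<m_jL\le L_{q,j}+L.$$

Replace the DER at bus $j$ by $m_j$ DER leaves, each attached to $j$ by a line with $r=x=\iota\in(0,1]$. The spread is still $\sigma$. The new reactance matrix $\mathbf X'$ satisfies

$$L\|\mathbf X'\|\le L\lambda_{\max}\big(\mathbf X\operatorname{diag}(m_j)\big)+L\iota\le K_q+L(\|\mathbf X\|+1)<\bar K_q.$$

When the leaves at each bus $j$ share a total injection $(p_j,q_j)$ equally, their voltages are given by the matrices $\mathbf R+\boldsymbol\Delta$ and $\mathbf X+\boldsymbol\Delta$, where $\boldsymbol\Delta=\iota\operatorname{diag}(1/m_j)$. Keep $\bar{\mathbf p}$ and $\bar{\mathbf q}$, and recompute $\bar{\mathbf u},k_j,\mathbf M,\mathbf b_p,\mathbf b_q,\mathbf L_p,\mathbf L_q$ from their definitions with these matrices.

All of these quantities depend continuously on $\iota$. For small $\iota$, the $k_j$ stay positive, so $\mathbf M$ stays nonnegative. The other inequalities required by Lemma B.1, and the inequalities $L_{q,j}<m_jL$, persist because they were strict. The equation in (9) holds by construction.

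Now repeat the proof of (i), giving each leaf at bus $j$ the curves $\gamma_j/m_j$ and $\xi_j/m_j$. Equal sharing is preserved by (3), so instability follows. The curves obey the common bounds $L_q=L$ and $L_p=\max_jL_{p,j}$.

*Part (iii).* Omit the clipping and keep only the times $t\ge0$. The set $\mathbb Z\cup\{u_1(t),u_N(t):t\ge0\}$ has no finite accumulation point, because $z>1$ and $\boldsymbol\pi$ is periodic. Between consecutive points of this set, replace each of $\phi$, $[\cdot]_+$, and $[\cdot]_-$ by a monotone $C^\infty$ interpolant. Choose it flat to all orders at both ends, with slope at most twice that of the chord in absolute value.

The resulting curves are smooth. They remain admissible because $\mathbf L_p$ and $\mathbf L_q$ were defined with $2\eta$, and $2\eta\le1$. The forward trajectory is unchanged, and $\|\mathbf u(t)\|\to\infty$. ∎
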